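# On the Optimal Oracle Cost of Approximate Queries with One or Many Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

How many calls to an expensive *oracle* does it take to answer a selection query with guaranteed precision and recall, given cheap *proxy* models? Many algorithms provide such guarantees, but little is known about how close they come to the best possible cost. We answer the question instance by instance. Suppose the $n$ oracle labels are independent with probabilities $\phi$. Let $\mathrm{OPT}(\phi)$ be the least expected cost of any adaptive algorithm that is told $\phi$ and fails with probability at most $\delta$ on every dataset. We give an explicit formula for $\mathrm{OPT}(\phi)$, exact up to a factor that depends only on the two targets. We then give one algorithm that is told nothing about $\phi$. It receives $K$ proxy rankings, of which one orders the objects by $\phi$ and the others are arbitrary. Its cost is

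$$O\Big(1+\frac{K^{1/3}+\ln\ln n}{\ln(1/\delta)}\Big)\cdot \mathrm{OPT}(\phi),$$

and we prove that this ratio is optimal. The precision and recall guarantee holds even if every proxy is wrong.

## 1 Introduction

Many database predicates can only be evaluated by a large model or by a person. To avoid calling this oracle on every object, systems rank the objects with a cheap proxy and use a sample of oracle labels to decide how far the ranking can be trusted [2, 3, 4].

Ding, Amer-Yahia and Lakshmanan [1] proposed to stop fixing an oracle budget and to ask for the *least* number of calls that yields a good answer. They solved two special cases. Their algorithm PQA makes no calls, but its guarantee needs the exact distribution of the proxy's error. Their algorithm CSC is optimal within one family of uniform sampling schemes, given the size of a certain core set. They left open how to handle several proxies.

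Later systems have stronger guarantees and better sampling [3, 4, 5], and lower bounds are known in special regimes [3, 6, 7]. To our knowledge, however, no algorithm has been shown to be near-optimal on each instance against all adaptive algorithms, even with one proxy.

There are three obstacles. First, a query has exponentially many valid answers, so a lower bound must cover algorithms that choose among them adaptively. Second, the best sampling weights depend on the unknown label probabilities. Third, different proxies direct the sample to different places, and trying each in turn multiplies the cost by $K$.

We make the following contributions.

- We define a number $\tau(\phi)$ by three explicit inequalities and prove that $\mathrm{OPT}(\phi)=\Theta(\min\{n,\tau\ln(1/\delta)\})$ for every $\phi$ (§4.1).
- We develop Algorithm SAV (search and verify), which needs neither $\phi$, nor a budget, nor the identity of the good proxy (§4.2). Table 1 gives its cost.
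- We show that each term of this cost is necessary, and deduce the optimal competitive ratio stated in the abstract (§5).

Complete proofs are in the appendix.

## 2 Problem Studied

### 2.1 Use Cases

**Example 1 (Near neighbors).** As in [1], an object is positive if its oracle embedding lies within a given radius of a query. Each of several small networks ranks the objects by its own estimate of the distance.

**Example 2 (Semantic filters).** A document is positive if a large language model says that it satisfies a predicate. Small models, prompts and embeddings give many rankings, and the best one changes from predicate to predicate.

### 2.2 Query

Let $D=\{1,\dots,n\}$. Object $i$ has a label $y_i\in\{0,1\}$ and is *positive* if $y_i=1$. An oracle call, or *probe*, reveals one label. For a vector $v$ and a set $X$, write $v(X)=\sum_{i\in X}v_i$. Fix a precision target $\gamma_p$ and a recall target $\gamma_r$ in $(0,1)$. An answer $X\subseteq D$ is *valid* if

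$$y(X)\ge\gamma_p|X|\qquad\text{and}\qquad y(X)\ge\gamma_r\,y(D).$$

**Definition 1 (Sound algorithm).** Let $0<\delta\le 1/10$. An algorithm is *sound* if, for every $y$, it returns a valid answer with probability at least $1-\delta$. It may be randomized and adaptive, and it may return any subset. Its *cost* is the number of distinct objects it probes.

In the terms of [1], this is a precision- or recall-target query whose complementary rate is also guaranteed. Some requirement on that rate is needed, because $\varnothing$ meets any precision target and $D$ meets any recall target.

A *profile* is a vector $\phi\in[0,1]^n$. The cost of an algorithm *on $\phi$* is its expected cost when the labels are independent with $\Pr[y_i=1]=\phi_i$. Let $\mathrm{OPT}(\phi)$ be the infimum of this cost over all sound algorithms, including those designed for this one $\phi$.

A *proxy* is a ranking of $D$, fixed before the labels are drawn. A profile *fits* a proxy if it is non-increasing along the ranking. This is what the Proxy Quality assumption of [1] says when the error distribution is unknown.

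**Problem 1.** Given $K$ proxies, find a sound algorithm whose cost is as close as possible to $\mathrm{OPT}(\phi)$ on every profile that fits at least one of them.

We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. All constants $C,c>0$ depend only on $\gamma_p$ and $\gamma_r$. Throughout,

$$L=\ln(1/\delta),\qquad \ell=\ln(1000K),\qquad P=\phi(D),\qquad S=\sum_i\sqrt{\phi_i}\ \ge P .$$

## 3 Approach Overview

A *plan* is a pair $(A,Q)$ of disjoint sets. It accepts $A$, probes $Q$ and keeps its positives, and rejects $R=D\setminus(A\cup Q)$. Its precision and recall *slacks* under a vector $v$ are

$$
\begin{aligned}
s_p(v)&=v(A)+(1-\gamma_p)v(Q)-\gamma_p|A|=(1-\gamma_p)v(A\cup Q)-\gamma_p\sum_{i\in A}(1-v_i),\\
s_r(v)&=v(A\cup Q)-\gamma_r v(D)=(1-\gamma_r)v(D)-v(R).
\end{aligned}
$$

The plan's answer is valid exactly when $s_p(y)\ge0$ and $s_r(y)\ge 0$. Slacks written without an argument are taken under $\phi$. A *threshold plan* is one in which $A$ and $A\cup Q$ are prefixes of the same proxy.

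**Definition 2 (Hardness).** Let $M_T=S/\sqrt T+n/T$. A plan is *$T$-safe* if

$$|Q|\le LT,\qquad s_r\ge M_T,\qquad s_p\ge |A|/\sqrt T .$$

The *hardness* $\tau=\tau(\phi)$ is the least $T\ge1$ for which a $T$-safe plan exists, or $\infty$ if there is none.

A $T$-safe plan has enough slack to be certified with about $LT$ probes.

**Example 3.** For a perfect proxy with $P$ positives, $\tau\asymp n/P$. For the constant profile $\gamma_p+\Delta$ with $\Delta\ge0$ and $n\ge L$, we get $\tau\asymp\min\{\Delta^{-2},(n/L)^{2/3}\}$.

SAV guesses $T$, searches for a plan, and verifies it on a fresh sample. If this fails, it increases $T$. One shared sample estimates every prefix of every proxy to within about $M_T$. This always suffices for recall, but it can be too coarse for precision.

**Example 4 (The cube root).** Let $n/T$ objects have probability $\gamma_p-T^{-1/2}$, just short of the precision target. Let one further block of about $n/T^{3/2}$ objects be positive, and let all other objects be negative. Adding the block lifts precision above the target, so $\tau\lesssim T$. But $D$ has room for about $T^{3/2}$ such blocks. If each of $K\approx T^{3/2}$ proxies ranks a different block first, finding the right one takes about $K\approx TK^{1/3}$ probes.

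We show that this example is the worst case for the dependence on $K$.

| Term of SAV's cost | What it pays for | Necessary by |
|---|---|---|
| $\tau\ln(1/\delta)$ | certifying the answer | Theorem 1 |
| $\tau\ln\ln\tau$ | not knowing $\tau$ | Theorem 3(a) |
| $\tau\ln K$ | comparing the proxies | Theorem 3(b) |
| $\min\{K,\ \tau^{3/2}\ln K/\ln\tau\}$ | finding positives that few proxies point to | Theorem 3(c) |

*Table 1: For large $\tau$, the cost of SAV is at most a constant times the sum of these terms. It never exceeds $n$.*

## 4 Formal Analysis and Algorithms

### 4.1 The Optimal Cost

Every run of an algorithm defines a plan: $Q$ is the set it probed and $A$ is the unprobed part of its answer.

**Lemma 1 (Runs give plans).** *Run a sound algorithm on any profile $\psi$. With probability at least $1-2\delta$, its plan satisfies*
$$s_p(\psi),\ s_r(\psi)\ \ge\ -C\big(\sqrt{L\psi(D)}+L\big).$$

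An algorithm of cost much less than $LT$ cannot reliably tell $\phi$ from two fixed nearby profiles, one slightly higher and one slightly lower. So a single plan satisfies Lemma 1 for all three. We repair that plan into an $O(T)$-safe one, which gives the lower bound in the next theorem.

**Theorem 1.** *For every profile, $\mathrm{OPT}(\phi)\asymp\min\{n,\,L\,\tau(\phi)\}$.*

### 4.2 Algorithm SAV

For $T\ge16$, define

$$\Gamma(T)=\min\Big\{K,\ \frac{\ell\,T^{3/2}}{\ln T}\Big\},\qquad F(T)=T(L+\ell+\ln\ln T)+\Gamma(T),\qquad B=\lceil C_B(L+\ell)T\rceil .$$

The large constants $z_0,C_w,C_B,C_v,t_0$ that appear in this section are chosen in that order.

#### 4.2.1 Surveys

The procedure $\mathrm{Survey}(\pi,w,\Lambda)$ takes weights $\pi_i\ge0$, a resolution $w>0$ and a confidence parameter $\Lambda\ge1$. It draws independent $Z_i\sim\mathrm{Poisson}(\Lambda\pi_i/w)$ and probes the objects with $Z_i>0$. Its expected cost is at most $\Lambda\pi(D)/w$. It returns the estimates

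$$\mathrm{lo}(X)=\frac w\Lambda\sum_{i\in X}\frac{y_iZ_i}{\pi_i+1}-w,\qquad \mathrm{up}(X)=\frac w\Lambda\sum_{i\in X}\frac{y_iZ_i}{\pi_i-1}+w .$$

We use $\mathrm{up}$ only when all $\pi_i\ge2$. Let $\beta_\pi(X)=\sum_{i\in X}y_i/(\pi_i+1)$.

**Lemma 2 (Surveys).** *Fix $y$ and a nested family of sets. With probability at least $1-e^{-\Lambda}$, $\mathrm{lo}(X)\le y(X)$ for all $X$ in the family. The same holds for $\mathrm{up}(X)\ge y(X)$. For each fixed $X$, both estimates have expected absolute error $O(\beta_\pi(X)+w)$.*

#### 4.2.2 One sample for all proxies

Let $J=\lfloor\log_2n\rfloor$. For $0\le j\le J$, let $I_{k,j}$ be the objects at positions $2^j,\dots,2^{j+1}-1$ of proxy $k$.

**Algorithm 1: Global$(T)$**

1. Let $\rho=\ell T/n$. Draw independent $Z_i\sim\mathrm{Poisson}(\rho)$ and probe the objects with $Z_i>0$.
2. Let $\hat y_{k,j}=\big(\sum_{i\in I_{k,j}}y_iZ_i+\ell+J-j\big)/\rho$.
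3. Choose $k$ to minimize $\sum_j\sqrt{2^j\hat y_{k,j}/T}$, and let $w$ be the minimum.
4. For this $k$, set $\pi_i=2+\sqrt{T\hat y_{k,j}/2^j}$ on $I_{k,j}$. Return $(\pi,w)$.

**Lemma 3 (Global weights).** *Fix $y$. Always $\pi(D)/w\le5T$. With probability at least $0.998$, $\beta_\pi(D)\le2w$. For every $k$,*
$$\mathbb E\,w\le\sum_j\sqrt{2^j\,y(I_{k,j})/T}+O(n/T).$$

The chosen proxy need not be the good one. The bound on $\beta_\pi(D)$ covers every subset of $D$, so the same weights serve all proxies.

The next lemma identifies the one case in which these weights may not be enough. Call $T$ *ample* if $\phi$ fits some proxy $k^*$, $T=t\tau$ with $t\ge t_0$, and $B<n$. In that case write $M=M_\tau$.

**Lemma 4 (Structure).** *If $T$ is ample, proxy $k^*$ has a threshold plan with $|Q|\le B$, $|A|\le P/\gamma_p$ and $s_r\gtrsim M+\sqrt{tP}$ that satisfies one of the following.*

1. *$A=\varnothing$.*
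2. *$s_p\gtrsim M$.*
3. *There is a prefix $H$ with $A\subseteq H\subseteq A\cup Q$ and $|H|\le P/\gamma_p$, on which $\phi_i\ge\gamma_p/2$, such that the plan $(A,H\setminus A)$ has $s_p\gtrsim P/\sqrt\tau$.*

*In cases 2 and 3, also $P\ge\gamma_pB/2$, and hence $M\ge P/\sqrt\tau\gtrsim\sqrt{tP}$.*

#### 4.2.3 Finding the dense prefix

Case 3 needs weights that are large on almost all of $H$, although we do not know which proxy $H$ comes from. We have one procedure for few proxies and one for many. Both take an estimate $m>0$ of $P$ and use $b=\lceil m/\sqrt T\rceil$. Let $\zeta=\gamma_p/2$ and $\theta=\sqrt T/(K+T)$.

**Algorithm 2: Local$(T,m)$**

*Walk*, used if $\Gamma(T)=K$. Start with the pool $U=\varnothing$. For $k=1,\dots,K$, set $z=z_0$ and do the following.

1. Let the block $G$ be the first $b$ objects of proxy $k$ outside $U$.
2. Draw and probe uniform objects of $G$, with replacement. After the $u$-th draw from $G$:
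   - With probability $\theta$, *accept*: add $G$ to $U$, set $z=\lceil T^{1/4}\rceil$, and return to step 1.
   - Otherwise, if $u\ge z$ and fewer than $\zeta u/4$ of these draws were positive, *reject* and go to the next proxy.

Stop early if $\lceil C_w\sqrt T\rceil$ blocks have been accepted, or if fewer than $b$ objects lie outside $U$. Return $\pi'=\sqrt T\,\mathbf 1_U$.

*Mix*, used otherwise. Let $X_k$ be the first $\min\{n,\lceil2m/\gamma_p\rceil\}$ objects of proxy $k$. Give each proxy weight 1. For $u=1,\dots,\lceil\Gamma(T)\rceil$:

1. Let $p_u(i)$ be the fraction of the total weight held by proxies with $i\in X_k$.
2. Probe a uniform $i\in D$. If it is positive, multiply the weight of each proxy with $i\in X_k$ by $1+1/(\sqrt T\,p_u(i))$.

Return $\pi'=T^{3/4}p_u$ for a uniformly random $u$.

Walk accepts by a coin toss rather than by a test. This ties its cost to the size of its pool and avoids a factor $\ln K$ per proxy.

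**Lemma 5 (Local weights).** *For all $y$ and $m$, Local has expected cost $O(T+\Gamma(T))$, and $\ell\,\pi'(D)/b\lesssim\ell T+\Gamma(T)$.*

*In case 3 of Lemma 4, the following holds for all $y$ outside a set of probability at most $4e^{-\sqrt T}$. If $y(D)\le2P$ and $m$ is a power of two in $[P/2,4P]$, then $\beta_{\pi'}(H)\lesssim P/\sqrt T$ with probability at least $0.99$.*

#### 4.2.4 The algorithm and its optimality

Let $T_1=16$. Let $T_{r+1}$ be the first of $2T_r,4T_r,\dots$ at which $F$ is at least $2F(T_r)$.

**Algorithm 3: SAV**

For $r=1,2,\dots$, run the following round with $T=T_r$, $\Lambda=L+\ln(6r^2)$ and fresh randomness.

1. If $B\ge n$, probe everything and return the positives.
2. Let $(\pi,w)=\mathrm{Global}(T)$ and $(\mathrm{lo},\mathrm{up})=\mathrm{Survey}(\pi,w,\ell)$.
3. Let $m$ be the power of two in $[\mathrm{up}(D),2\,\mathrm{up}(D))$. Let $\pi'=\mathrm{Local}(T,m)$ and $\mathrm{lo}'=\mathrm{Survey}(\pi',b,\ell)$.
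4. *Search.* For a prefix $X$ of a proxy, let $\mathrm{LO}(X)$ be the largest value of $\mathrm{lo}$ or $\mathrm{lo}'$ on that proxy's prefixes contained in $X$. Choose any threshold plan with $|Q|\le B$ that passes both tests below. If there is none, end the round.
   - $(1-\gamma_r)\mathrm{LO}(A\cup Q)-\gamma_r\,\mathrm{up}(R)\ge C_vw$.
   - $A=\varnothing$, or $\gamma_p\mathrm{LO}(A)+(1-\gamma_p)\mathrm{LO}(A\cup Q)-\gamma_p|A|\ge C_v|A|/\sqrt T$.
5. *Verify.* Probe $Q$. Let $(\mathrm{lo}_1,\mathrm{up}_1)=\mathrm{Survey}(\pi,w,\Lambda)$. If $A\ne\varnothing$, let $\mathrm{lo}_2=\mathrm{Survey}(\sqrt T\,\mathbf 1_A,|A|/\sqrt T,\Lambda)$. Return the plan's answer if both tests below pass.
   - $(1-\gamma_r)\mathrm{lo}_1(A\cup Q)\ge\gamma_r\,\mathrm{up}_1(R)$.
   - $A=\varnothing$, or $\mathrm{lo}_2(A)+(1-\gamma_p)y(Q)\ge\gamma_p|A|$.

Soundness rests on step 5 alone. The search only has to succeed with constant probability, which is why the costs due to $K$ and to $\delta$ add rather than multiply.

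**Lemma 6 (Progress).** *Let $T=t\tau$ be ample. For all $y$ outside a set of probability at most $Ce^{-c\sqrt t}$, a round with parameter $T$ returns an answer with probability at least $15/16$.*

**Theorem 2.** *SAV is sound for any $K$ proxies. On every profile that fits at least one of them, its cost is $O(\min\{n,F(16\tau)\})$.*

## 5 Tightness

Theorem 1 accounts for the term $L\tau$. The other three terms are also unavoidable.

**Theorem 3.** *There is a constant $C$ such that the following holds whenever $T\ge C$ and $n\ge(KLT)^C$.*

*(a) Every sound algorithm has cost $\gtrsim\tau\ln\ln T$ on some constant profile with $\tau\le T$.*

*(b) If $K\ge C$, there are $K$ proxies such that every sound algorithm has cost $\gtrsim T\ln K$ on some profile that fits one of them and has $\tau\lesssim T$.*

*(c) Part (b) also holds with $\min\{K,\ T^{3/2}\ln K/\ln T\}$ in place of $T\ln K$.*

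**Corollary 1 (Optimal competitive ratio).** *Let*
$$\kappa=1+\frac{K^{1/3}+\ln\ln(16n)}{\ln(1/\delta)} .$$
*SAV has cost $O(\kappa)\,\mathrm{OPT}(\phi)$ on every profile that fits one of its $K$ proxies. Conversely, if $n\ge(KL)^{C'}$ for a suitable constant $C'$, there are $K$ proxies for which every sound algorithm has cost $\gtrsim\kappa\,\mathrm{OPT}(\phi)$ on some such profile.*

## 6 Related Work

**Selection with proxies.** Joglekar et al. [8] optimize plans of the kind in §3 from the selectivities of groups of tuples. SUPG [2] gives asymptotic guarantees and derives square-root sampling weights for a calibrated proxy. Ding et al. [1] prove that prefixes are optimal answers when the profile is known, and the sorting step in Lemma 4 is a simple relative of that result. BARGAIN [3] gives finite-sample guarantees. ACTIS [4] and Falcon [5] weigh the cost of certification against the cost of the plan.

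**Lower bounds.** Anthony and Salehzadeh Nobari [6] show that ruling out $m$ missed positives among $N$ rejected objects takes order $N/m$ probes when none are missed. This corresponds to our term $n/T$. BARGAIN has an impossibility result for rare positives, and Kim et al. [7] bound the cost of an accuracy target using the Bayes error.

**Active learning and instance optimality.** Learning under a precision constraint is studied in [9, 10]. Our benchmark is in the spirit of Fagin et al. [11]. Degenne and Koolen [12] characterize bandit problems with several correct answers in the limit $\delta\to0$.

**Techniques we borrow.** Algorithm 1 learns a Neyman allocation [13] on geometric strata, and geometric spacing was used for precision–recall curves in [14]. The estimate $\mathrm{lo}$ is a Poisson form of the implicit exploration estimator analyzed by Neu [15]. Mix uses the Soft-Bayes update [16], and online learning of sampling mixtures appears in [17]. Theorem 3(a) adapts Farrell's iterated-logarithm bound [18].

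## 7 Conclusion and Discussion

For fixed targets, we have determined the oracle cost of certified selection on every profile, and the price of knowing neither the profile nor the good proxy.

The bound remains useful for very large families of proxies. The weighted sums of $d$ proxy scores induce $n^{O(d)}$ rankings. If the profile fits any one of them, SAV has cost $O(L\tau+d\,\tau^{3/2}\ln n)$.

The results have limits. The constants depend on the targets and are not optimized, and we report no experiments. Proxy evaluation is treated as free. The cost bounds assume independent labels, although soundness does not. Queries that guarantee one measure and only try to maximize the other have a different benchmark, which we have not characterized.

## A Appendix

### A.1 Tools

**Change of measure** (chain rule and data processing; see [19, Lemma 1]). Let $\mathrm{kl}$ be the binary relative entropy. Suppose $\mathrm{kl}(\phi_i,\psi_i)\le\epsilon$ for all $i$, and an algorithm has cost $N$ on $\phi$. Then every event $\mathcal E$ determined by its coins and probed labels satisfies

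$$\mathrm{kl}\big(\Pr\nolimits_\phi[\mathcal E],\Pr\nolimits_\psi[\mathcal E]\big)\le\epsilon N.\tag{1}$$

We use $2(a-b)^2\le\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}$ and $\mathrm{kl}(a,b)\ge a\ln\frac1b-\ln2$. There is also a $c_0>0$ with $\mathrm{kl}(1/4,2\delta)\ge c_0L$, because the ratio is positive and continuous on $(0,1/10]$ and tends to $1/4$ as $\delta\to0$.

**Freedman's inequality** [20]. Suppose a martingale starts at 0, has increments in $[-1,1]$, and has total conditional variance at most $V$. Its absolute value ever reaches $u$ with probability at most $2\exp(-u^2/(2V+2u))$.

**Chernoff bounds.** Let $Z$ be a sum of independent Bernoulli or Poisson variables with mean $\mu$. Each of the events $Z\le\mu/2-u$ and $Z\ge2\mu+u$ has probability at most $e^{-u}$. Also $\Pr[Z\le\mu/2]\le e^{-\mu/8}$, and $\Pr[Z\ge2\mu']\le e^{-\mu'/3}$ for $\mu'\ge\mu$.

**Fact 1.** *Let $P>0$, and let $Q$ consist of the $h\ge 1$ objects with the largest $\phi_i$. Either the plan $(\varnothing,Q)$ has $s_r\ge(1-\gamma_r)P/2$, or $S\gtrsim\sqrt{Ph}$.*

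*Proof.* If the first alternative fails, then $\phi(R)>(1-\gamma_r)P/2$. On $R$ we have $\phi_i\le P/h$, so $\sqrt{\phi_i}\ge\phi_i\sqrt{h/P}$. Sum over $R$. ∎

### A.2 Proof of Lemma 1

If the answer $X$ is valid, replacing $X\cap Q$ by the positives of $Q$ keeps it valid. So $s_p(y),s_r(y)\ge0$ with probability at least $1-\delta$.

Reveal the labels of $Q$ in the order probed, then those of $A$, then the rest. The partial sums of $y_i-\psi_i$ form a martingale with total conditional variance at most $\psi(D)$. By Freedman's inequality, with probability at least $1-\delta$ they are all $O(\sqrt{L\psi(D)}+L)$ in absolute value. This bounds $|y(X')-\psi(X')|$ for $X'=Q,A,D$, and the lemma follows. ∎

### A.3 Proof of the Lower Bound in Theorem 1

Let a sound algorithm have cost $N$ on $\phi$.

**Step 1: $N\gtrsim\min\{n,L\}$.** An answer given without probing is invalid for $y\equiv0$ if it is nonempty, and for $y\equiv1$ if it is empty. So the algorithm makes a probe with probability at least $1-2\delta$, and we may assume that $n$ is large.

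Let $L'=\min\{L,cn\}\ge\ln10$ for a small $c$. The algorithm is also sound for $\delta'=e^{-L'}$. For $\psi\equiv\gamma_p/2$, every plan has $s_p(\psi)+s_r(\psi)\le\gamma_p(|Q|-\gamma_rn/2)$. By Lemma 1, the event $|Q|<\gamma_rn/4$ therefore has probability at most $2\delta'$ under $\psi$. Either $N\ge\gamma_rn/8$, or this event has probability at least $1/2$ under $\phi$. In the second case (1) gives $N\gtrsim L'$.

**Step 2: one plan for three profiles.** We will choose a small constant $\eta$, then a large constant $t$, then a larger constant $t'$. We may assume that $N/n$ is below any given constant. Step 1 then gives $N\gtrsim L$.

Put $T=C_0N/L$, with $C_0$ large enough that $T\ge16$, $LT\ge4N$ and $8N/T<c_0L$. We may assume $n\ge t'LT$. Write $x=T^{-1/2}\le1/4$ and $M=M_T$. Since $M_{CT}\le M/\sqrt C$, it suffices to find a plan with

$$|Q|\lesssim LT,\qquad s_r\gtrsim M,\qquad s_p\gtrsim x|A|.\tag{2}$$

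Such a plan is $O(T)$-safe, which gives $L\tau\lesssim N$.

Define
$$\psi^-_i=\phi_i-x\phi_i(1-\phi_i),\qquad \psi^+_i=\phi_i+d_i,\qquad d_i=(1-\phi_i)\big(x\sqrt{\phi_i}+x^2\big).$$
We have $\psi^-_i\ge\phi_i/2$, $\psi^+_i\ge\max\{\phi_i,x^2\}$ and $1-\psi^+_i\ge(1-\phi_i)/2$. Hence $\mathrm{kl}(\phi_i,\psi^\pm_i)\le8x^2$.

Run the algorithm on $\phi$. By (1), the conclusion of Lemma 1 for $\psi^+$ fails with probability less than $1/4$, and likewise for $\psi^-$. The conclusion for $\phi$ fails with probability at most $1/5$, and $|Q|>LT$ has probability at most $1/4$. These sum to less than 1, so some plan avoids all four events.

For this plan let $f=\sqrt{LP}+L$ and $V=\sum_{i\in A}\phi_i(1-\phi_i)$. From $\phi$ and $\psi^-$ we get

$$s_r\ge-Cf,\qquad s_p\ge xV-Cf.\tag{3}$$

In particular $|A|\lesssim P+L$. Next, $s_r=s_r(\psi^+)+\gamma_rd(D)-d(A)-d(Q)$, where
$$M-2xP\le d(D)\le M,\qquad d(A)\le2x|A|,\qquad d(Q)\le x\sqrt{|Q|P}+x^2|Q|\le f.$$
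The error term of Lemma 1 for $\psi^+$ is at most $C(f+\sqrt{LM})\le C'f+\gamma_rM/2$. Therefore

$$s_r\ge\gamma_rM/2-C(xP+f).\tag{4}$$

Since $s_r\le P$, this gives $M\lesssim P+L$. But $M\ge n/T\ge t'L$. For large $t'$ it follows that
$$M\lesssim P,\qquad P\ge L,\qquad f\le2\sqrt{LP},\qquad |A|\lesssim P,$$
with constants independent of $\eta,t,t'$.

**Step 3: the case $P\le tLT$.** Here $xP\le\sqrt{tLP}$ and $|A\cup Q|\lesssim tLT$. Replace the plan by $(\varnothing,Q')$, where $Q'$ holds the $\lceil t'LT\rceil$ objects with the largest $\phi_i$. For large $t'$ this does not lower $s_r$, and $s_p\ge0$.

By Fact 1, either $s_r\gtrsim P\gtrsim M$, or $M\ge xS\gtrsim\sqrt{t'LP}$. In the second case (4) gives $s_r\ge\gamma_rM/4$ once $t'/t$ is large. So (2) holds.

**Step 4: the case $P>tLT$.** Here $xP\ge\sqrt{tLP}\ge\sqrt t$. The errors $Cf$ in (3) are at most $\epsilon xP$, where $\epsilon=O(t^{-1/2})$. In particular $\phi(A\cup Q)\ge\gamma_rP/2$.

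We first secure precision. Let $\eta\le\gamma_p/2$ and $A_0=\{i\in A:\phi_i<\eta\}$. Since $\sum_{i\in A}(1-\phi_i)\le|A_0|+V/\eta$,
$$s_p+V/\eta+|A_0|\ge3c_1P,\qquad\text{where } c_1=(1-\gamma_p)\gamma_r/6 .$$

- If $s_p\ge c_1P$ or $V/\eta\ge c_1P$, keep the plan and put $g=c_1\eta xP/2$.
- Otherwise $|A_0|\ge c_1P$. Move $\lceil c_1xP\rceil$ objects from $A_0$ to $R$ and put $g=c_1\gamma_pxP/4$. Each move raises $s_p$ by at least $\gamma_p/2$ and lowers $s_r$ by at most $\eta$.

In both cases, for large $t$, (3) shows that now $s_p\ge g$, and $s_r$ has dropped by at most $8\eta g/\gamma_p$. Also $c_1\eta xP/2\le g\le xP$, so the precision condition in (2) holds.

We now secure recall. By (4), $s_r\ge\gamma_rM/2-C_2xP$, with $C_2$ independent of $\eta$ and $t$. Put $C_3=4C_2/\gamma_r$ and $c_2=(1-\gamma_r)/4$. If $M\ge C_3xP$ or $s_r\ge2c_2P$, then (2) holds.

Otherwise $S\le C_3P$ and $\phi(R)\ge2c_2P$. Let $\eta_0=(c_2/C_3)^2$. The objects with $\phi_i<\eta_0$ have total probability at most $\sqrt{\eta_0}\,S\le c_2P$. So $R$ contains at least $c_2P$ objects with $\phi_i\ge\eta_0$. Move $\lfloor c_2g\rfloor$ of them to $A$. Then $|A|\lesssim P$, $s_p\ge3g/4$, and
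$$s_r\ge\eta_0c_2g/2-8\eta g/\gamma_p-\epsilon xP .$$
Choose $\eta\le\gamma_p\eta_0c_2/32$ and then $t$ large. We get $s_r\gtrsim xP\gtrsim M$, which proves (2). ∎

### A.4 Proof of Lemma 2

Put $\lambda=\Lambda/w$. The inequalities $e^u-1\le u/(1-u)$ for $0\le u<1$ and $1-e^{-u}\ge u/(1+u)$ for $u\ge0$ give
$$\mathbb E\,e^{Z_i/(\pi_i+1)}\le e^{\lambda},\qquad \mathbb E\,e^{-Z_i/(\pi_i-1)}\le e^{-\lambda}.$$
(The first is trivial when $\pi_i=0$.) So $\exp\sum_{i\in X}y_i\big(Z_i/(\pi_i+1)-\lambda\big)$ is a nonnegative supermartingale as $X$ grows. If $\mathrm{lo}(X)>y(X)$, it exceeds $e^\Lambda$. By Ville's maximal inequality this has probability at most $e^{-\Lambda}$. The argument for $\mathrm{up}$ is the same.

The estimate $\mathrm{lo}(X)$ has bias $-(\beta_\pi(X)+w)$ and variance at most $w\beta_\pi(X)$. When all $\pi_i\ge2$, the estimate $\mathrm{up}(X)$ has bias between $0$ and $3\beta_\pi(X)+w$, and variance at most $6w\beta_\pi(X)$. The error bounds follow. ∎

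### A.5 Proof of Lemma 3

Since $\hat y_{k,J}\ge n/T$ and $2^J>n/2$, we have $w\ge n/(2T)$. Hence $\pi(D)\le2n+Tw\le5Tw$.

By a Chernoff bound, $y(I_{k,j})>2\hat y_{k,j}$ has probability at most $e^{-(\ell+J-j)}$. The sum over $k$ and $j$ is below $0.002$. If none of these events occurs, then for the chosen $k$,
$$\beta_\pi(D)\le\sum_j\frac{2\hat y_{k,j}}{\sqrt{T\hat y_{k,j}/2^j}}=2w .$$

The last claim follows from Jensen's inequality, because $\sum_j\sqrt{2^j(\ell+J-j)/(\rho T)}\lesssim n/T$. ∎

### A.6 Proof of Lemma 4

A $\tau$-safe plan exists and $n>B\ge T$, so

$$P\ge M\ge n/\tau\ge t.\tag{5}$$

To *sort* a plan, replace $A$ by the first $|A|$ objects of proxy $k^*$ and $Q$ by the next $|Q|$. This lowers neither $\phi(A)$ nor $\phi(A\cup Q)$, so it lowers neither slack. Start from a sorted $\tau$-safe plan. As $s_p\ge0$, we have $|A|\le P/\gamma_p$, and $A$ only shrinks below.

Suppose $|A\cup Q|\le B$. Take $A=\varnothing$ and let $Q$ be the first $B$ objects, so that still $s_r\ge M$. By Fact 1, either $s_r\gtrsim P\ge\sqrt{tP}$, or $M\ge S/\sqrt\tau\gtrsim\sqrt{tP}$. This is case 1.

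Now suppose $|A\cup Q|>B$. We have $|Q|\le L\tau\le B/t$ and $|A\cup Q|\ge\gamma_rP$, so $|A|\ge\max\{B,\gamma_rP\}/2$. Therefore $P\ge\gamma_pB/2$, $s_p\gtrsim P/\sqrt\tau$ and $M\ge P/\sqrt\tau\gtrsim\sqrt{tP}$. For recall it now suffices to keep $s_r\ge M/2$.

Call an object *light* if $\phi_i<\gamma_p/2$. Rejecting a light object of $A$ raises $s_p$ by at least $\gamma_p/2$ and lowers $s_r$ by at most $1/2$. If $A$ has at least $M/2$ light objects, reject $\lceil M/2\rceil$ of them and sort. This is case 2.

Otherwise reject all of them and sort. The new plan $(H,Q_0)$ has no light object in $H$, and it has $s_r\ge M/2$ and $s_p\gtrsim P/\sqrt\tau$. Let $c_3=(1-\gamma_p)\gamma_r/2$. If $\sum_{i\in H}(1-\phi_i)\le c_3P$, then $s_p\ge c_3P\gtrsim M$, which is case 2 again.

In the remaining case $|H|>c_3P$, and the mean of $1-\phi_i$ over $H$ is at least $c_3\gamma_p$. By monotonicity the same holds over any final segment of $H$. Move the last $u=\lceil L\tau/(c_3\gamma_p^2)\rceil$ objects of $H$ to the probed set, and call the rest $A$. Since $u\lesssim B/t\lesssim P/t$, for large $t$ we have $u\le|H|$ and $u+|Q_0|\le B$. The recall slack is unchanged. The precision slack of $(A,H\setminus A)$ exceeds that of $(H,Q_0)$ by at least $c_3\gamma_p^2u-|Q_0|\ge0$. This is case 3. ∎

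### A.7 Proof of Lemma 5

Under the hypotheses of the second part, $P\gtrsim B\ge T$, so $P/(2\sqrt T)\le b\lesssim P/\sqrt T$.

**Walk: cost.** Let $a$ be the expected number of accepted blocks. Each draw leads to an acceptance with probability $\theta$, so the expected number of draws is $a/\theta\lesssim K+T$. Also $\pi'(D)/b\le\sqrt T\lceil C_w\sqrt T\rceil\lesssim T$.

**Walk: the cap on acceptances is rarely reached.** Call a block *sparse* if less than a $\zeta/8$ fraction of it is positive. Accepted blocks are disjoint, so at most $8y(D)/(\zeta b)\lesssim\sqrt T$ of them are not sparse.

A sparse block survives its $u$-th draw, for $u\ge z$, with probability at most $e^{-\zeta u/24}$. So it receives at most $z+O(1)$ draws in expectation. At most $K$ blocks are examined with $z=z_0$, and every other block follows an acceptance. Using $\theta K\le\sqrt T$ and $\theta\le T^{-1/2}$,
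$$a\le C\sqrt T+\theta\big(K(z_0+C)+a(T^{1/4}+C)\big)\le C'\sqrt T+a/2,$$
where $C'$ does not depend on $C_w$. For large $C_w$, Markov's inequality shows that the cap is reached with probability at most $1/300$.

**Walk: blocks inside $H$ are dense.** For fixed $m$, the pool is determined by the list of proxies whose blocks were accepted. So there are at most $(K+1)^{\lceil C_w\sqrt T\rceil}\le e^{2C_w\ell\sqrt T}$ possible pools, and this collection does not depend on $y$.

Each pool determines at most one block of $k^*$. If that block lies in $H$, it has fewer than $\zeta b/2$ positives with probability at most $e^{-\zeta b/8}$. Moreover $b\ge\gamma_pC_B\ell\sqrt T/4$. Take $C_B$ large and apply a union bound over the pools and the at most four values of $m$. Outside a set of $y$ of probability at most $4e^{-\sqrt T}$, all these blocks have density at least $\zeta/2$. Fix such a $y$.

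**Walk: the pool covers $H$.** A block of density at least $\zeta/2$ is rejected with probability at most $\sum_{u\ge z}e^{-\zeta u/16}$. For the first block of $k^*$ this is at most $1/300$, by the choice of $z_0$. For its $O(\sqrt T)$ later blocks the total is at most $1/300$, because $z\ge T^{1/4}$ and $T\ge t_0$.

So with probability at least $0.99$, the cap is not reached and no block of $k^*$ inside $H$ is rejected. Then either fewer than $b$ objects end up outside $U$, or proxy $k^*$ reaches a block not contained in $H$. Either way $|H\setminus U|<b$. Thus $\beta_{\pi'}(H)\le b+|H|/\sqrt T\lesssim P/\sqrt T$.

**Mix.** It makes $h=\lceil\Gamma(T)\rceil$ draws. Also $\pi'(D)\le T^{3/4}\lceil2m/\gamma_p\rceil\lesssim T^{5/4}b$, and here $\ell T^{5/4}\lesssim\Gamma(T)$. This proves the first part.

For the second part, note that $H\subseteq X_{k^*}$. The total weight starts at $K$, and each positive draw multiplies it by at most $1+T^{-1/2}$. The weight of $k^*$ never exceeds the total. Taking logarithms and expectations,
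$$\frac hn\ \mathbb E\sum_{i\in H}y_i\ln\Big(1+\frac{T^{1/4}}{\pi'_i}\Big)\le\ln K+\frac hn\cdot\frac{y(D)}{\sqrt T}.$$
For $g,v>0$ we have $\ln(1+g/v)\ge\ln(1+g)/(1+v)$. This is clear for $v\le1$ and follows from Bernoulli's inequality for $v\ge1$. By (5), $n\le TP$. Hence
$$\frac{\ln T}4\ \mathbb E\,\beta_{\pi'}(H)\le\frac{n\ln K}h+\frac{2P}{\sqrt T}\lesssim\frac{P\ln T}{\sqrt T}.$$
Markov's inequality finishes the proof. ∎

### A.8 Proof of Lemma 6

Take the plan of Lemma 4, and number the objects in the order of $k^*$. Call $y$ *good* if all of the following hold, where conditions on $H$ apply only in case 3.

- $|y(X)-\phi(X)|\le t^{1/4}\sqrt P$ for $X=A,\ H,\ A\cup Q,\ D$.
- $y(I_{k^*,j})\le2\phi(I_{k^*,j})+t+J-j$ for all $j$.
- $y$ is outside the exceptional set of Lemma 5.

By (5) and the bounds in A.1, $y$ is good except with probability $Ce^{-c\sqrt t}$. Fix a good $y$.

Monotonicity gives $\sum_j\sqrt{2^j\phi(I_{k^*,j})}\le\sum_j2^j\sqrt{\phi_{2^j}}\le2S$. By Lemma 3 and (5),
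$$\mathbb E\,w\lesssim\frac{S+\sqrt{nt}}{\sqrt T}+\frac nT\lesssim\frac M{\sqrt t}.$$

Consider the following five events. For each, the probability that it fails while the earlier ones hold is at most $0.01$.

1. $\beta_\pi(D)\le2w$, the bounds $\mathrm{lo}$ and $\mathrm{lo}'$ are correct on all prefixes of all proxies, and $\mathrm{up}$ is correct on their complements. (Use Lemmas 2 and 3, with $3Ke^{-\ell}=0.003$.)
2. $w\lesssim M/\sqrt t$. (Use Markov's inequality.)
3. $\mathrm{lo}(A)$, $\mathrm{lo}(A\cup Q)$, $\mathrm{up}(R)$ and $\mathrm{up}(D)$ have error $O(w)$. (Use Lemma 2.) For large $t$ this gives $m\in[P/2,4P]$, and goodness gives $y(D)\le2P$.
4. In case 3, $\beta_{\pi'}(H)\lesssim P/\sqrt T$. (Use Lemma 5.)
5. In case 3, $\mathrm{lo}'(A)$ and $\mathrm{lo}'(H)$ have error $O(P/\sqrt T)$. (Use Lemma 2.)

Suppose all five hold. We check that the plan passes the search tests when $t_0$ is large.

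- The left side of the recall test is at least $c(M+\sqrt{tP})-O(M/\sqrt t+t^{1/4}\sqrt P)$. The right side is $O(M/\sqrt t)$.
- The right side of the precision test is $O(P/\sqrt{t\tau})$. In case 2, the left side is at least $cM-O(M/\sqrt t+t^{1/4}\sqrt P)$. In case 3, since $\mathrm{LO}(A\cup Q)\ge\mathrm{lo}'(H)$, it is at least $cP/\sqrt\tau-O(P/\sqrt{t\tau}+t^{1/4}\sqrt P)$. Both suffice because $M\ge P/\sqrt\tau\gtrsim\sqrt{tP}$.

So the search selects some plan. By event 1, whichever plan it selects has $s_r(y)\ge C_vw$ and $s_p(y)\ge C_v|A|/\sqrt T$. By Lemma 2, the fresh estimates in step 5 have expected errors $O(w)$ and $O(|A|/\sqrt T)$ respectively. For large $C_v$, verification therefore passes with probability at least $0.99$. The round fails with probability at most $0.06<1/16$. ∎

### A.9 Proof of Theorem 2 and of the Upper Bound in Theorem 1

**Soundness.** The plan and the weights are fixed before step 5 draws its samples. An invalid answer is returned only if one of $\mathrm{lo}_1(A\cup Q)$, $\mathrm{up}_1(R)$, $\mathrm{lo}_2(A)$ is on the wrong side of the truth. By Lemma 2, the total probability is at most $\sum_r3\delta/(6r^2)<\delta$.

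**Cost.** By Lemmas 3 and 5, for every $y$ a round has expected cost $O(T(\Lambda+\ell)+\Gamma(T))$. This also covers step 1, where $n\le B$. Since $T_r\ge2^r$, round $r$ costs $O(F(T_r))$. The function $F$ is increasing and $F(2T)\le4F(T)$, so
$$2F(T_r)\le F(T_{r+1})\le8F(T_r).$$

The cost never exceeds $n$, so assume $\tau<\infty$. Let $r_0$ be the first index with $T_{r_0}\ge t_0\tau$. Then $F(T_{r_0})\lesssim F(16\tau)$, and round $r_0+j$ has $t\ge2^j$.

Let $j(y)$ be the least $j\ge0$ such that $y$ is good for every ample round from $r_0+j$ on. By Lemma 6, $\Pr[j(y)>j]\le\sum_{i\ge j}C\exp(-c2^{i/2})$, so $\mathbb E\,8^{j(y)}\lesssim1$. Given $y$, the rounds are independent, and the expected cost is at most a constant times
$$\sum_{r<r_0+j(y)}F(T_r)+\sum_{i\ge0}16^{-i}F(T_{r_0+j(y)+i})\lesssim8^{j(y)}F(T_{r_0}).$$
This proves Theorem 2.

**Known profile.** Run SAV with one proxy that sorts by $\phi$, and with the schedule $T_r=2^{r+3}\tau$. It is still sound. Now $r_0\lesssim1$ and round $r$ costs $O(2^r\tau(L+\ln r))$. The same summation gives cost $O(L\tau)$. Together with a full scan, this gives $\mathrm{OPT}(\phi)\lesssim\min\{n,L\tau\}$. ∎

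### A.10 Proof of Theorem 3

Say that a set $A$ *serves* a profile $\psi$ if
$$\psi(A)\ge\gamma_p|A|-n/T^2\qquad\text{and}\qquad\psi(A)\ge\gamma_r\psi(D)-n/T^2 .$$
Our assumption on $n$ makes $KT^2+\sqrt{Ln}+L$ negligible compared with $n/T^2$. So by Lemma 1, a run on $\psi$ has probability at most $1/5$ of making at most $10KT^2$ probes and ending with a set $A$ that does not serve $\psi$.

In (b) and (c) we may assume that the cost on each constructed profile is at most $KT^2$. Then $A$ serves the true profile with probability at least $0.7$. Write $\Delta=T^{-1/2}$.

**(a)** Let $\psi_0\equiv\gamma_p-1/T$. No set serves $\psi_0$: the first inequality forces $|A|\le n/T$, which contradicts the second. So under $\psi_0$ the algorithm stops within $T^2$ probes with probability at most $1/5$.

For $1\le j\le\ln T/(2\ln\ln T)$, let $u_j=\sqrt T(\ln T)^j\le T$ and $\psi_j\equiv\gamma_p+u_j^{-1/2}$. The plan $(D,\varnothing)$ is $u_j$-safe for $\psi_j$, so $\tau(\psi_j)\le u_j$. Also $\mathrm{kl}(\psi_j,\psi_0)\lesssim1/u_j$ in each coordinate.

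Suppose the cost on every $\psi_j$ is at most $\epsilon u_j\ln\ln T$, for a small constant $\epsilon$. Apply (1) to the run truncated after $cu_j$ probes. For small $c$, it shows that under $\psi_j$ the algorithm stops that early with probability at most $1/4$.

Let $\mathcal E_j$ be the event that the number of probes lies in $(cu_j,\ 4\epsilon u_j\ln\ln T]$. By Markov's inequality it has probability at least $1/2$ under $\psi_j$. By (1), for small $\epsilon$, it has probability at least $\frac14(\ln T)^{-1/2}$ under $\psi_0$. For large $T$ the events $\mathcal E_j$ are disjoint and these probabilities sum to more than 1, a contradiction.

**(b)** Let $\xi=(1-\gamma_r)/8$. Choose sets $G_1,\dots,G_K$ of size at most $2\xi n$ such that the vectors $f_k=\mathbf 1_{G_k}-\xi$ satisfy $|\langle f_j,f_k\rangle|\le n/K$ for $j\ne k$. Independent random sets of density $\xi$ work, by Hoeffding's inequality. The Gram matrix of the $f_k$ has norm at most $2n$, so

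$$\sum_kf_k(A)^2\le2n^2\quad\text{for every }A.\tag{6}$$

Let $\psi_k=\gamma_p+\Delta-(2\Delta/\xi)\mathbf 1_{G_k}$, and let proxy $k$ rank $G_k$ last. The plan $(D\setminus G_k,\varnothing)$ has $s_p=\Delta|A|$ and $s_r\gtrsim n$, so it is $T$-safe.

If $A$ serves $\psi_k$, then $|A|\gtrsim n$ and
$$-n/T^2\le\psi_k(A)-\gamma_p|A|=-\Delta|A|-(2\Delta/\xi)f_k(A).$$
So $|f_k(A)|\gtrsim n$. By (6), any set serves only $O(1)$ of these profiles. Hence there is a $k$ such that a run on the constant profile $\gamma_p$ serves $\psi_k$ with probability $O(1/K)$. A run on $\psi_k$ serves it with probability at least $0.7$. The relative entropy per probe is $O(1/T)$, so (1) shows that the cost on $\psi_k$ is $\gtrsim T\ln K$.

**(c)** Let $p=\min\{K,\lfloor cT^{3/2}\rfloor\}$ and $d=\lfloor\ln K/\ln p\rfloor\ge1$. Then $pd\gtrsim\min\{K,T^{3/2}\ln K/\ln T\}$.

Fix a set $W$ of $m=\lceil n/T\rceil$ objects. Let $b$ be a multiple of $d$ with $3\Delta m\le(1-\gamma_p)b\le4\Delta m$. Outside $W$, take $d$ groups of $p$ cells each, where the cells are disjoint and have size $b/d$. They fit in $D$ if $c$ is small.

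Choose one *hidden* cell in each group, and let $H$ be their union. Let $\psi$ be $1$ on $H$, $\gamma_p-\Delta$ on $W$, and $0$ elsewhere. For each of the $p^d\le K$ choices, include a proxy that ranks $H$ first and $W$ next, repeating proxies to reach $K$. The plan $(H\cup W,\varnothing)$ has $s_p\ge2\Delta m\ge\Delta|A|$ and $s_r\gtrsim m$, while $S\le2m$. So $\tau\lesssim T$.

If $A$ serves $\psi$, then $|A\cap W|\gtrsim m$ and
$$(1-\gamma_p)|A\cap H|\ge\Delta|A\cap W|+\gamma_p|A\setminus(W\cup H)|-n/T^2 .$$
Hence $|A\cap H|\ge c'b$ and $|A\setminus W|\le C'b$.

Now choose the hidden cells independently and uniformly, and let $N$ be the average cost. Call a group *resolved* once its hidden cell, or more than $p/2$ of its cells, has been probed. Given the run so far, the hidden cell of an unresolved group is uniform over at least $p/2$ cells. So a probe in such a group finds it with probability at most $2/p$, and the expected number of resolved groups is at most $4N/p$. At the end, each object of $A$ in an unresolved group lies in $H$ with conditional probability at most $2/p$. Therefore
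$$0.7\,c'b\le\mathbb E\big[\,|A\cap H|\cdot\mathbf 1\{|A\setminus W|\le C'b\}\big]\le\frac bd\cdot\frac{4N}p+\frac{2C'b}p .$$
Since $p$ is large, $N\gtrsim pd$. ∎

### A.11 Proof of Corollary 1

If $L\tau\ge n$, Theorem 1 shows that even a full scan costs $O(\mathrm{OPT}(\phi))$. Otherwise $\mathrm{OPT}(\phi)\gtrsim L\tau$ and $\tau\le n$.

We have $\ell\lesssim K^{1/3}$ and $\Gamma(T)\lesssim TK^{1/3}$. The second bound is clear for $T\ge K^{2/3}$. For $16\le T<K^{2/3}$ it holds because $\sqrt T/\ln T$ is increasing. Thus $F(16\tau)\lesssim\kappa L\tau$, and Theorem 2 gives the upper bound.

For the lower bound, use $\mathrm{OPT}(\phi)\lesssim L\tau$. If $K$ is large, Theorem 3(c) with $T=K^{2/3}$ gives proxies for which the ratio is $\gtrsim K^{1/3}/L$. For bounded $K$ this term is $O(1)$. Constant profiles fit every proxy, so Theorem 3(a) with $T=n^{1/(2C)}$ gives a ratio $\gtrsim\ln\ln(16n)/L$ for the same proxies. The ratio is always at least 1. The largest of these three bounds is $\gtrsim\kappa$. ∎
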